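# Amplifying Weak Causal Effects by Abstraction: A Sharp Threshold for Gaussian Multitree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstractions of causal spaces may be stochastic, but their action on causal effects has been studied only in the perfect (deterministic) case. We show that the stochastic case behaves differently, and we quantify the difference. Take a product of models on a directed acyclic graph, in each of which every mechanism is within a factor $1\pm\delta$ of ignoring its inputs, and merge the copies of each variable. Which linear Gaussian models on the same graph are abstractions of such a product?

Perfect abstractions produce correlations of at most $\delta$, and shared noise does not help. General abstractions of countably many copies produce strong effects for every small $\delta>0$. For non-negative coefficients on a multitree, the attainable models are exactly those in which the correlation matrix between any set of variables and its complement has spectral norm at most $1$. On other graphs this condition is necessary but not always sufficient, and for non-negative coefficients norm at most $1/2$ suffices. For multitrees with positive coefficients strictly below the threshold, $\Theta(\delta^{-2\ell})$ copies are necessary and sufficient to reach a small fixed error. Here $\ell$ is the length of the longest trek between distinct vertices.

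## 1 Introduction

A large system is often described by a few aggregate variables, each of which summarises many small units. Such a description is useful when the causal relations between the aggregates reflect those between the units. One therefore wants to know what a change of description can do to a causal effect.

Buchholz, Park and Schölkopf (2024), henceforth BPS, provide a language for this question. They define products and abstractions of causal spaces (Park et al., 2023), and they allow an abstraction to be a probability kernel. Their Lemmas 6.7 and 6.8 show that a *perfect* abstraction cannot create a causal effect. It is natural to try to improve these lemmas in two directions: to show that weak effects stay weak, and to cover stochastic abstractions.

We study both improvements for products of weakly coupled models and linear Gaussian targets on the same graph. For perfect abstractions, weak effects do stay weak (Proposition 3.3). For stochastic ones they do not. For example, a Gaussian cause–effect pair with correlation $0.99$ is an exact abstraction of countably many copies of an arbitrarily weak pair.

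Amplification nevertheless has a limit, which does not depend on how weak the units are once they are weak enough. We find this limit exactly for multitrees with non-negative coefficients and for all polytrees (Theorems 4.2 and 4.3). We also prove matching bounds on the number of units that approximate amplification requires on multitrees (Theorem 5.1).

The source of the phenomenon is the admissibility condition of BPS. It coincides with the no-signalling condition of physics, and so it permits kernels that cannot be implemented variable by variable.

### 1.1 Related Works

Abstraction of structural causal models (SCMs) was developed by Rubenstein et al. (2017) and Beckers and Halpern (2019), and approximate versions by Beckers et al. (2020). In the compositional accounts of Rischel and Weichwald (2021), Otsuka and Saigo (2022) and Lorenz and Tull (2026), each high-level variable is obtained from its own block of low-level variables. Such maps are local in the sense of Section 3.

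Our bound for local maps adapts the maximal correlation argument of Witsenhausen (1975). That argument underlies the theory of non-interactive simulation (Kamath and Anantharam, 2016; Ghazi et al., 2016).

No-signalling kernels are known to be stronger than local ones (Popescu and Rohrlich, 1994; Cubitt et al., 2011; van Dam, 2013), and Example 3.4 uses the parity construction familiar from that literature. Beigi and Gohari (2015) bound the maximal correlation that a given such kernel can produce. Our necessary condition is a monogamy argument in the spirit of Masanes et al. (2006). These works do not impose consistency under interventions, which is the constraint that determines our threshold.

We also use the trek rule (see Sullivant et al., 2010). Positivity of matrices after entries are set to zero is studied by Guillot and Rajaratnam (2012). We know of no earlier result on the amplification of effects by abstractions of causal spaces.

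### 1.2 Paper Organisation

Section 2 fixes notation. Section 3 introduces weak populations and treats local abstractions. Section 4 gives the threshold, and Section 5 treats finitely many units. The proofs are in Appendix A.

## 2 Preliminaries & Notations

Kernels are composed from left to right, and $\nu_S$ is the marginal of a law $\nu$ on the coordinates $S$. We write $\|\cdot\|$ for the total variation distance between laws and for the spectral norm of matrices.

A causal space is a product probability space, indexed by a set $T$, together with kernels $K_S$ for $S\subseteq T$. The law $K_S(x,\cdot)$ describes the system after the coordinates in $S$ are set to $x_S$, and $K_\emptyset(x,\cdot)$ is the observational law.

**Definition 2.1** (Abstractions; BPS, Definitions 4.1, 4.2, 4.6 and 4.7). Consider causal spaces with index sets $T^1,T^2$ and kernels $K^1,K^2$, and a surjection $\rho:T^1\to T^2$. A kernel $\kappa$ from the first space to the second is *admissible* if, for every $S\subseteq T^2$, the $S$-marginal of $\kappa(x,\cdot)$ is a measurable function of $x_{\rho^{-1}(S)}$. It is an *abstraction* if, in addition,
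$$K^1_{\rho^{-1}(S)}\,\kappa=\kappa\,K^2_S\qquad\text{for all }S\subseteq T^2 .$$
An abstraction is *perfect* if it is given by a surjective measurable map.

The case $S=\emptyset$ is distributional consistency. We define the *error* of an admissible kernel as
$$\varepsilon(\kappa)=\sup_{S,\,x}\big\|K^1_{\rho^{-1}(S)}\kappa(x,\cdot)-\kappa K^2_S(x,\cdot)\big\|,$$
so that abstractions are the admissible kernels with error zero.

Throughout, $G$ is a directed acyclic graph with vertex set $V$, with $N=|V|$ vertices and at least one edge. Every vertex counts as its own ancestor. We call $G$ a *multitree* if there is at most one directed path between any two vertices. We call it a *polytree* if its skeleton is a tree. Every polytree is a multitree.

A *network* on $G$ consists of standard Borel spaces $E_v$ and mechanisms $W_v(x_{\mathrm{pa}(v)},\cdot)$. It defines a causal space in which $K_S$ keeps $x_S$ and samples the other variables from their mechanisms in topological order. We write $P$ for its observational law.

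Our targets are the linear Gaussian SCMs
$$\mathscr G:\qquad Y_v=\sum_{u\in\mathrm{pa}(v)}b_{uv}Y_u+\xi_v ,$$
with independent noises $\xi_v\sim N(0,\omega_v)$ and $\omega_v>0$. After rescaling, every $Y_v$ has variance $1$. We write $L_S$ for the causal kernels and $Q=N(0,R)$ for the observational law, so $R$ is the correlation matrix.

Directed paths may have length zero. For a path $\pi$, let $|\pi|$ be its length and $\beta(\pi)$ the product of its coefficients. A *trek* from $u$ to $v$ is a pair $(\pi,\pi')$ of directed paths that start at a common vertex $o$, the *top*, and end at $u$ and $v$ respectively. Its length is $|\pi|+|\pi'|$ and its weight is $\mathrm{wt}(\pi,\pi')=\omega_o\beta(\pi)\beta(\pi')$. Expanding $Y$ in the noises gives the trek rule
$$R_{uv}=\sum_{\text{treks from }u\text{ to }v}\mathrm{wt}(\pi,\pi').$$
We let $\ell$ be the largest length of a trek with $\pi\ne\pi'$.

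## 3 Weak Populations and Local Abstractions

**Definition 3.1** (Weak Populations). Let $0<\delta\le1$. A network is *$\delta$-weak* if every $W_v(x_{\mathrm{pa}(v)},\cdot)$ has a jointly measurable density $w_v$ with respect to $P_v$ such that $|w_v-1|\le\delta$ everywhere. A *$\delta$-weak population* of size $n\in\mathbb N\cup\{\infty\}$ is the product causal space (BPS, Definition 3.1) of $n$ such networks on $G$. These are called its *units* and need not be identical.

A population has variables $X_v^k$, where $k$ labels the unit. **We always use the map $\rho(v,k)=v$**, which merges the copies of each variable. We write $x_v=(x_v^k)_k$ and abbreviate $K_{\rho^{-1}(S)}$ to $K_S$.

**Definition 3.2** (Local Kernels). A kernel is *local* if it has the form
$$\kappa(x,\cdot)=\int\bigotimes_{v\in V}\kappa_v(x_v,\lambda,\cdot)\,\mu(\mathrm d\lambda)$$
for some probability measure $\mu$.

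Thus each aggregate is computed from its own block, its own noise and shared noise $\lambda$. Every perfect abstraction is local. For local kernels, the lemmas of BPS have the following quantitative counterpart.

**Proposition 3.3** (Local Abstractions Do Not Amplify). *If there is a local abstraction from a $\delta$-weak population to $\mathscr G$, then $|R_{uv}|\le\delta$ for all $u\ne v$.*

The proof is in Appendix A.1. A small example already shows that admissible kernels can amplify.

**Example 3.4** (Three Units). Let $X_1$ be a uniform sign and let $X_2=X_1Z$, where $Z$ is an independent sign with mean $r\in(0,1)$. This network is $r$-weak. Given three copies, draw a uniform sign $Y_1$ and put
$$Y_2=Y_1\cdot\operatorname{maj}(x_1^1x_2^1,\;x_1^2x_2^2,\;x_1^3x_2^3).$$
Each output is uniform whatever $x$ is, so the kernel is admissible. Observationally, and after any intervention on $x_1$, the majority has mean $(3r-r^3)/2$. After any intervention on $x_2$ it is a uniform sign. Hence the kernel is an abstraction onto the same network with $r$ replaced by $(3r-r^3)/2>r$.

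## 4 The Threshold for Amplification

**Definition 4.1** (Attainability). The model $\mathscr G$ is *$\delta$-attainable* if it is an abstraction of some $\delta$-weak population. Its *cross-correlation norm* is
$$\chi=\max_{\emptyset\ne A\subsetneq V}\big\|R_{A,V\setminus A}\big\| .$$

**Theorem 4.2** (Threshold). *Let $0<\delta\le4/N^2$.*

1. *If $\chi>1$, then $\mathscr G$ is not $\delta$-attainable. Moreover, every admissible kernel from a $\delta$-weak population to $\mathscr G$ has error at least a positive constant that depends only on $\mathscr G$.*
2. *If $G$ is a multitree, the coefficients are non-negative and $\chi\le1$, then $\mathscr G$ is $\delta$-attainable.*
3. *On any $G$, if the coefficients are non-negative and $\chi\le1/2$, then $\mathscr G$ is $\delta$-attainable.*

*In 2 and 3, the population consists of countably many copies of one finite network, which depends only on $G$ and $\delta$.*

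The proof is in Appendix A.2. For part 1, weak dependence allows us to switch off the dependence between chosen pairs of variables while keeping it for the others. An admissible kernel must reproduce this pattern, and the resulting covariance matrix must be positive semidefinite. For parts 2 and 3, we attach a weak signal to every directed path. The kernel tests which treks are intact and outputs a Gaussian vector whose covariance is the sum of their weights.

On polytrees, the exponentially many conditions in $\chi\le1$ reduce to one.

**Theorem 4.3** (Polytrees). *Let $G$ be a polytree, let $V_0,V_1$ be the two colour classes of its skeleton, and let $0<\delta\le4/N^2$. For coefficients of arbitrary signs, $\mathscr G$ is $\delta$-attainable if and only if $\|R_{V_0,V_1}\|\le1$.*

The proof is in Appendix A.2.

### 4.1 Examples

**Example 4.4** (Stars and Chains). In each case let $\delta\le4/N^2$.

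- Every Gaussian cause–effect pair is attainable, however strong its effect.
- A common cause of $k$ effects, with coefficients $b_1,\dots,b_k$, is attainable exactly when $\sum_jb_j^2\le1$.
- Consider chains with a common coefficient $s\in[0,1)$. The norm $\|R_{V_0,V_1}\|$ equals that of the Toeplitz matrix with entries $s^{|i-j|}$ for odd $i-j$ and $0$ otherwise. As the chain grows, this norm increases to $2s/(1-s^2)$. So chains of all lengths are attainable exactly when $s\le\sqrt2-1$.

The multitree assumption in Theorem 4.2 cannot be dropped.

**Example 4.5** (Parallel Paths). Let $V=\{0,1,2,3\}$ and $c=1/\sqrt3$. Consider the unit-variance model with
$$b_{01}=b_{02}=c,\qquad b_{03}=4c/5,\qquad b_{13}=b_{23}=1/10 .$$
It has $\chi=1$, but it is not $\delta$-attainable for any $\delta\le1/4$. We verify this in Appendix A.2.

## 5 Finite Populations

The exact abstractions in Theorem 4.2 use infinitely many units. We now determine how many are needed if a small error is allowed.

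**Theorem 5.1** (Number of Units). *Let $0<\delta\le1$. The constants below depend only on $\mathscr G$.*

1. *Suppose that the coefficients are non-negative, and that either $\chi<1/2$, or $G$ is a multitree and $\chi<1$. For every finite $n$, some $\delta$-weak population of size $n$ has an admissible kernel to $\mathscr G$ with error at most $C\delta^{-\ell}n^{-1/2}$.*
2. *Suppose that $G$ is a multitree and all its edges have non-zero coefficients. There are $c,\varepsilon_0>0$ such that, if a $\delta$-weak population of size $n$ has an admissible kernel to $\mathscr G$ with error at most $\varepsilon_0$, then $n\ge c\,\delta^{-2\ell}$.*

*In particular, for a multitree with positive coefficients and $\chi<1$, the least size that achieves a fixed error $\varepsilon\in(0,\varepsilon_0]$ is $\Theta(\delta^{-2\ell})$ as $\delta\to0$.*

The proof is in Appendix A.3. For a chain on $N$ vertices we have $\ell=2N-3$, although no two vertices are further apart than $N-1$. The reason is that an intervention can keep the two ends fixed and resample everything between them. The last two variables are then linked only through the first, and the abstraction must still detect this link.

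## 6 Conclusion

In the setting studied here, the statement that weak effects stay weak holds for local abstractions and fails for the general abstractions of BPS. For Gaussian multitree models with non-negative coefficients, and for all Gaussian polytree models, we found exactly how far it fails. If the strength of an aggregate effect is meant to reflect the strength of the effects in the units, admissibility is too weak a requirement, and locality is a natural replacement.

We have not found the exact criterion on graphs with parallel paths. For non-negative coefficients, our necessary and sufficient conditions there differ by a factor of two. Non-Gaussian targets and other groupings $\rho$ also remain open.

## A Proofs

Let $\kappa$ be an admissible kernel with error $\varepsilon$ from a population to $\mathscr G$. For all input laws $\nu,\nu'$ and all $S\subseteq V$, the definitions give
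$$\|(\nu\kappa)_S-(\nu'\kappa)_S\|\le\|\nu_S-\nu'_S\|,\qquad \|\nu K_S\kappa-\nu\kappa L_S\|\le\varepsilon. \tag{1}$$

### A.1 Proofs for Section 3

**Lemma A.1** (Pairs). *Let $\kappa$ be as above and $u\ne v$.*

- (a) *If $\nu_{uv}=P_{uv}$, then $\|(\nu\kappa)_{uv}-Q_{uv}\|\le\varepsilon$.*
- (b) *If $\nu_{uv}=P_u\otimes\nu_v$ and $v$ is not an ancestor of $u$, then $\|(\nu\kappa)_{uv}-Q_u\otimes(\nu\kappa)_v\|\le\varepsilon$.*
- (c) *If $\nu_{uv}=P_u\otimes P_v$, then $\|(\nu\kappa)_{uv}-Q_u\otimes Q_v\|\le2\varepsilon$.*

*Proof.* Part (a) follows from (1) and $\|P\kappa-Q\|\le\varepsilon$.

For (b), intervening on $v$ does not affect $u$ in either space. Thus $(\nu K_{\{v\}})_{uv}=\nu_{uv}$ and $(\nu\kappa L_{\{v\}})_{uv}=Q_u\otimes(\nu\kappa)_v$. Now apply (1).

For (c), acyclicity lets us assume that $v$ is not an ancestor of $u$. Apply (b), and note that $(\nu\kappa)_v=(P\kappa)_v$ is within $\varepsilon$ of $Q_v$. ∎

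**Lemma A.2** (Pair Densities). *In a $\delta$-weak network, for $u\ne v$, the law $P_{uv}$ has a density $p_{uv}$ with respect to $P_u\otimes P_v$ with $|p_{uv}-1|\le\delta$.*

*Proof.* Assume that $v$ is not an ancestor of $u$. Given $(X_u,X_{\mathrm{pa}(v)})$, the variable $X_v$ has law $W_v(X_{\mathrm{pa}(v)},\cdot)$. Hence we can take $p_{uv}(x_u,x_v)=\mathbb E[w_v(X_{\mathrm{pa}(v)},x_v)\mid X_u=x_u]$. ∎

**Proof of Proposition 3.3.** In one unit, Lemma A.2 gives $|\mathbb E f(X_u)g(X_v)|\le\delta\|f\|_2\|g\|_2$ for centred $f,g$. So the conditional expectation operator between the two $L^2$ spaces fixes the constants and has norm at most $\delta$ on their orthogonal complement. Finite tensor products inherit this property, which is Witsenhausen's tensorisation. Countable products inherit it by $L^2$ martingale convergence.

Let $f_\lambda(x_u)$ and $g_\lambda(x_v)$ be the means of $\kappa_u(x_u,\lambda,\cdot)$ and $\kappa_v(x_v,\lambda,\cdot)$. By Lemma A.1, $\mathbb E Y_uY_v$ equals $R_{uv}$ for the input $P_{uv}$ and equals $0$ for the input $P_u\otimes P_v$. Subtracting the two gives
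$$|R_{uv}|=\Big|\int\operatorname{Cov}_P\big(f_\lambda(X_u),g_\lambda(X_v)\big)\,\mu(\mathrm d\lambda)\Big|\le\delta\int\|f_\lambda\|_2\|g_\lambda\|_2\,\mu(\mathrm d\lambda)\le\delta .$$
The last step uses the Cauchy–Schwarz and Jensen inequalities and $\mathbb EY_u^2=\mathbb EY_v^2=1$. ∎

### A.2 Proofs for Section 4

**Lemma A.3** (Gluing). *Let $\mu_v$, $v\in V$, be probability laws and $H$ a set of unordered pairs of vertices. For $uv\in H$, let $\mu_{uv}$ be a coupling of $\mu_u$ and $\mu_v$ with density $q_{uv}\ge1-\delta_{uv}$ with respect to $\mu_u\otimes\mu_v$. If $\sum_{H}\delta_{uv}\le1$, there is a joint law whose pair marginals are $\mu_{uv}$ for $uv\in H$ and $\mu_u\otimes\mu_v$ otherwise.*

*Proof.* Take the density $1+\sum_{uv\in H}(q_{uv}-1)\ge0$ with respect to $\bigotimes_v\mu_v$. Each summand integrates to zero in either of its variables. ∎

We apply this lemma in each unit and then take the product over the units.

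**Proof of Theorem 4.2, part 1.** Fix $A$ attaining $\chi$. Let $H$ consist of the pairs with exactly one member in $A$, so $|H|\le N^2/4$. Lemmas A.2 and A.3 give an input law $\nu$ with pair marginals $P_{uv}$ on $H$ and $P_u\otimes P_v$ elsewhere. By Lemma A.1, the pair marginals of $\nu\kappa$ are within $2\varepsilon(\kappa)$ of $Q_{uv}$ on $H$ and of $Q_u\otimes Q_v$ elsewhere.

Suppose that there are populations and kernels, with any values $\delta\le4/N^2$, whose errors tend to zero. The corresponding laws $\nu\kappa$ on $\mathbb R^V$ are tight. Any weak limit point has exactly the stated Gaussian pair marginals, so its covariance matrix is
$$\begin{pmatrix}I&R_{A,V\setminus A}\\R_{V\setminus A,A}&I\end{pmatrix}.$$
This matrix has the eigenvalue $1-\chi<0$, a contradiction. ∎

**Lemma A.4** (Positivity). *Suppose that $R$ has non-negative entries. If $M$ is symmetric, $M_{uu}\ge d$ for all $u$, and $0\le M_{uv}\le R_{uv}$ for $u\ne v$, then $M\succeq(d-\chi)I$.*

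*Proof.* Write $z=z^+-z^-$ with positive and negative parts, and let $A=\{v:z_v\ge0\}$. Dropping the non-negative off-diagonal terms gives
$$z^\top Mz\ge d|z|^2-2\,(z^+_A)^\top R_{A,V\setminus A}\,z^-_{V\setminus A}\ge d|z|^2-2\chi|z^+||z^-|\ge(d-\chi)|z|^2. \qquad ∎$$

**Proof of Theorem 4.2, parts 2 and 3.** We give the construction for every size $n\le\infty$, since we need it again in Appendix A.3.

*Step 1: the unit.* Let $\Pi$ be the set of directed paths of $G$, let $m=|\Pi|$, and put $r=\delta/(6m)$. For $|\pi|\ge1$, let $\pi^-$ be $\pi$ without its last edge.

The unit has one sign $X_\pi$ for each $\pi\in\Pi$, and the variable at $v$ is the vector of all $X_\pi$ with $\pi$ ending at $v$. If $|\pi|=0$, then $X_\pi$ is a fresh uniform sign. Otherwise $X_\pi=X_{\pi^-}Z_\pi$, where the $Z_\pi$ are independent signs with mean $r$.

This is a network on $G$. With respect to the uniform law, each mechanism has a density in $[(1-r)^m,(1+r)^m]$, and hence so does $P_v$. Since $\big(\frac{1+r}{1-r}\big)^m\le e^{3mr}=e^{\delta/2}$, the network is $\delta$-weak. The population consists of $n$ copies of it.

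*Step 2: the kernel.* For a state $x$ of the population and a trek $(\pi,\pi')$, put
$$t(\pi,\pi')=\frac1n\sum_{k=1}^nx_\pi^kx_{\pi'}^k .$$
For $n=\infty$, take the limit superior of these averages, which is defined for every $x$. With $h(t)=\min\{1,\max\{0,t\}\}$, define
$$\theta(\pi,\pi')=h\Big(\frac{t(\pi,\pi')}{r^{|\pi|+|\pi'|}}\Big),\qquad M_{uv}(x)=\sum_{\text{treks from }u\text{ to }v}\mathrm{wt}(\pi,\pi')\,\theta(\pi,\pi').$$
The matrix $M(x)$ is symmetric, and $\theta(\pi,\pi)=1$. The weights are non-negative, so the trek rule gives $0\le M_{uv}\le R_{uv}$.

In a multitree, every trek from $u$ to $u$ has the form $(\pi,\pi)$. Hence $M_{uu}=1$, and Lemma A.4 gives
$$M(x)\succeq(1-\chi)I. \tag{2}$$

On a general graph with $\chi\le1/2$, Lemma A.4 applied to $R$ gives $R\succeq(1-\chi)I$. The noise $\xi_u$ is a linear combination of the $Y_v$ in which $Y_u$ has coefficient $1$, so $\omega_u\ge1-\chi$. The trek of length zero gives $M_{uu}\ge\omega_u$, and therefore
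$$M(x)\succeq(1-2\chi)I. \tag{3}$$

In both cases we may define $\kappa(x,\cdot)=N(0,M(x))$. The submatrix $M(x)_{SS}$ is a measurable function of $x_S$, so $\kappa$ is admissible.

*Step 3: consistency.* Fix $S$ and $x$, and let $X\sim K_S(x,\cdot)$. List $V\setminus S$ in topological order. For $v$ in this list, let $U$ consist of $S$ and the vertices listed before $v$, so that $\mathrm{pa}(v)\subseteq U$. We claim that, for $n=\infty$, the matrix $M=M(X)$ almost surely satisfies
$$M_{vw}=\sum_{u\in\mathrm{pa}(v)}b_{uv}M_{uw}\quad(w\in U),\qquad M_{vv}=\omega_v+\sum_{u,u'\in\mathrm{pa}(v)}b_{uv}b_{u'v}M_{uu'}. \tag{4}$$

Condition on $X_U$. Consider a trek with $\pi\ne\pi'$, where $\pi$ ends at $v$ and $\pi'$ ends in $U\cup\{v\}$. The products $X_\pi^kX_{\pi'}^k$ are conditionally independent over $k$, and there are three cases.

| Case | Conditional mean of $X_\pi^kX_{\pi'}^k$ | Value of $\theta(\pi,\pi')$ |
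|---|---|---|
| $\pi'$ ends in $U$, and $\pi$ has length zero | $0$ | $0$ |
| $\pi'$ ends in $U$, and $\pi$ has positive length | $r\,X^k_{\pi^-}X^k_{\pi'}$ | $\theta(\pi^-,\pi')$ |
| $\pi'$ ends at $v$ | $r^2X^k_{\pi^-}X^k_{\pi'^-}$ | $\theta(\pi^-,\pi'^-)$ |

In the third case, both paths have positive length by acyclicity. By the strong law for bounded independent variables, the average of the products differs from the average of their means by a term that tends to zero almost surely. Taking the limit superior gives the last column. The entry in the third row also holds when $\pi=\pi'$ has positive length, as both sides then equal $1$.

The map $(\pi,\pi')\mapsto(\pi^-,\pi')$ is a bijection from the treks from $v$ to $w$ with $|\pi|\ge1$ to the treks from a parent $u$ of $v$ to $w$. The original trek has $b_{uv}$ times the weight of its image. This proves the first identity in (4). The second follows in the same way by shortening both paths, with the trek of length zero contributing $\omega_v$.

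The law $\kappa L_S(x,\cdot)$ is a centred Gaussian. Its covariance $M^*$ satisfies $M^*_{SS}=M(x)_{SS}=M(X)_{SS}$, and it satisfies (4) by the structural equations of $\mathscr G$. These recursions determine the matrix, so $M(X)=M^*$ almost surely. Hence
$$K_S\kappa(x,\cdot)=\mathbb E\,N(0,M(X))=N(0,M^*)=\kappa L_S(x,\cdot)$$
for every $S$ and every $x$. ∎

**Proof of Theorem 4.3.** Changing the signs of variables preserves attainability and the norms involved. As the skeleton is a tree, we may therefore assume that all coefficients are non-negative. By Theorem 4.2, it suffices to show that $\chi>1$ implies $\|R_{V_0,V_1}\|>1$.

For $s\in[0,1]$ and $u\ne v$, put $R^s_{uv}=s^{d(u,v)}R_{uv}$, where $d$ is the distance in the skeleton. For a colouring $\sigma\in\{\pm1\}^V$, let $C_\sigma$ have entries $R^s_{uv}$ where $\sigma_u\ne\sigma_v$, and $0$ elsewhere. Its largest eigenvalue is the norm of the block of $R^s$ between the two colours.

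The maximum of this eigenvalue over $\sigma$ is continuous in $s$. It equals $0$ at $s=0$ and $\chi>1$ at $s=1$. Fix $s\in(0,1)$ at which it equals $1$. Among the maximising colourings, choose $\sigma$ with the fewest monochromatic edges. By the Perron–Frobenius theorem, there is a unit vector $z\ge0$ with $C_\sigma z=z$.

Suppose that an edge $i\to j$ is monochromatic. Deleting it splits $V$ into components $I\ni i$ and $J\ni j$. For $v\in J$, let $\beta_{jv}$ be the product of the coefficients on the directed path from $j$ to $v$, or $0$ if there is no such path. The trek rule gives $\beta_{jv}\le R_{jv}$.

Now $Y_v-\beta_{jv}b_{ij}Y_i$ depends only on the noises in $J$, whereas $Y_u$ for $u\in I$ depends only on those in $I$. Therefore
$$R^s_{uv}=s\,b_{ij}f_ug_v\qquad(u\in I,\ v\in J),$$
where $f_u=s^{d(i,u)}R_{iu}$ and $g_v=s^{d(j,v)}\beta_{jv}$. In particular $f_i=g_j=1$, and for the other vertices $f_u=R^s_{iu}$ and $0\le g_v\le R^s_{jv}$.

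Let $\sigma'$ be obtained by reversing $\sigma$ on $J$. Since $\sigma_i=\sigma_j$,
$$z^\top C_{\sigma'}z-z^\top C_\sigma z=2s\,b_{ij}\Big(\sum_{u\in I}\sigma_i\sigma_uf_uz_u\Big)\Big(\sum_{v\in J}\sigma_j\sigma_vg_vz_v\Big).$$
The first bracket is at least $z_i-(C_\sigma z)_i=0$, and the second is at least $z_j-(C_\sigma z)_j=0$. So $\sigma'$ is also a maximiser. It has fewer monochromatic edges, which is a contradiction.

Thus $\sigma$ is a proper colouring, and $\|R^s_{V_0,V_1}\|=1$. Since $R_{V_0,V_1}\ge R^s_{V_0,V_1}/s\ge0$ entrywise, we get $\|R_{V_0,V_1}\|\ge1/s>1$. ∎

**Verification of Example 4.5.** The correlations are
$$R_{01}=R_{02}=R_{03}=c,\qquad R_{12}=1/3,\qquad R_{13}=R_{23}=2/5 ,$$
and $\omega_3=1-4/15-2/25>0$. The block for $A=\{0\}$ has norm $1$. For every other bipartition, the squared Frobenius norm of the block is at most $2/3+8/25<1$. So $\chi=1$.

Suppose that $\kappa$ is an abstraction from a $\delta$-weak population with $\delta\le1/4$. Let $\nu$ be obtained by gluing $P_{01}$ and $P_{02}$ with Lemma A.3, and let $\nu'=\nu K_{\{0,1,2\}}$. By Lemma A.1, under $\nu\kappa$ the variables $Y_0,Y_1,Y_2$ have the same second moments as under $Q$, except that $Y_1$ and $Y_2$ are uncorrelated. Under $\nu'\kappa=\nu\kappa L_{\{0,1,2\}}$ we therefore have
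$$\mathbb EY_0Y_3=c,\qquad \mathbb EY_3^2=1-\tfrac{2}{100}\cdot\tfrac13<1 .$$

In each unit, $\nu'_{03}$ and $\nu'_3$ have densities within $\delta$ of $1$ with respect to $P_0\otimes P_3$ and $P_3$. So $\nu'_{03}$ has density at least $(1-\delta)/(1+\delta)\ge3/5$ with respect to $P_0\otimes\nu'_3$. Since $\frac14+\frac14+\frac25<1$, we can glue $P_{01}$, $P_{02}$ and $\nu'_{03}$.

For this input, the outputs $Y_1,Y_2,Y_3$ are orthogonal by Lemma A.1(b), and each has inner product $c$ with $Y_0$. Bessel's inequality gives
$$1=\mathbb EY_0^2\ge\frac13+\frac13+\frac{1}{3\,\mathbb EY_3^2}>1,$$
a contradiction. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 5.1, part 1.** Use the construction above with finite $n$. In each row of the table, the average $t(\pi,\pi')$ has conditional variance at most $1/n$. The function $h$ is $1$-Lipschitz, so each identity in the last column holds up to an error of expected size at most $r^{-\ell}n^{-1/2}$. Propagating these errors through the recursions (4) gives
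$$\mathbb E\|M(X)-M^*\|\le C_1r^{-\ell}n^{-1/2},$$
uniformly in $S$ and $x$.

By (2) or (3), all matrices $M(x)$ lie in a fixed compact set of positive definite matrices. The same holds for $M^*$. Indeed, $M^*$ is the covariance of a fixed invertible linear image of $(Y_S,\xi_{V\setminus S})$, where $Y_S\sim N(0,M(x)_{SS})$ is independent of the noises.

On a compact set of positive definite matrices, Pinsker's inequality gives $\|N(0,M)-N(0,M')\|\le C_2\|M-M'\|$. By convexity of the total variation distance,
$$\varepsilon(\kappa)\le C_1C_2\,r^{-\ell}n^{-1/2}=C\delta^{-\ell}n^{-1/2}. \qquad ∎$$

**Proof of Theorem 5.1, part 2.** Let $(\pi,\pi')$ be a trek of length $\ell$ with $\pi\ne\pi'$, with top $o$ and ends $u,v$. Since $G$ is a multitree, $u\ne v$. Exchanging the two paths if necessary, we may assume that $v$ is not an ancestor of $u$. Then $v$ does not lie on $\pi$, and in particular $v\ne o$.

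*Step 1: an input that isolates the trek.* For a directed path $\gamma$, let $K^\gamma$ and $L^\gamma$ be the causal kernels that resample the vertices of $\gamma$ other than its first and keep all remaining variables. A *side parent* of $\gamma$ is a parent of a resampled vertex other than that vertex's predecessor on $\gamma$.

Uniqueness of directed paths has three consequences:

- side parents do not lie on $\gamma$;
- no two vertices of $\gamma$ share a side parent;
- the parents of any vertex have disjoint sets of ancestors, and so are independent under $P$.

Define the input laws
$$\nu^0=\bigotimes_{w}P_w,\qquad \nu^1=\nu^0K^{\pi'},\qquad \nu^2=\nu^1_{ov}\otimes\bigotimes_{w\ne o,v}P_w,\qquad \nu^3=\nu^2K^{\pi}.$$
Each is a product over the units.

Consider one unit, and integrate out the side parents. Each of the two resampling operations then runs a Markov chain along its path, starting from $X_o$. Each step maps the $P$-marginal of one vertex to that of the next, and has a density within $\delta$ of $1$. Neither $o$ nor $v$ is a side parent of $\pi$. So under $\nu^3$, the variables $X_u$ and $X_v$ are conditionally independent given $X_o$. They therefore have the joint law of the two ends of a Markov chain with $\ell$ such steps.

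If consecutive pairs of a three-term Markov chain have densities $p,p'$ with respect to the products of their marginals, then the outer pair has a density $p''$ with
$$p''-1=\int(p-1)(p'-1),$$
where the integral is over the middle variable. Hence, in each unit, $\nu^3_{uv}$ has a density within $\delta^\ell$ of $1$ with respect to $P_u\otimes P_v$. One plus the chi-squared divergence is multiplicative over units, so for the whole population
$$\|\nu^3_{uv}-P_u\otimes P_v\|\le\tfrac12\sqrt{\exp(n\delta^{2\ell})-1}. \tag{5}$$

*Step 2: the outputs.* If the theorem fails, there is a sequence of populations and admissible kernels with $\varepsilon(\kappa)\to0$ and $n\delta^{2\ell}\to0$. We pass to successive subsequences along which $\nu^i\kappa$ converges weakly to a law $\mu^i$, for $i=0,1,2,3$. The kernels $L^\gamma$ are linear maps plus independent noise, so they preserve weak convergence.

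- By Lemma A.1(c), the laws $\nu^0\kappa$ are tight, and $\mu^0$ has pairwise independent standard normal coordinates.
- By (1), $\mu^1=\mu^0L^{\pi'}$. Under this law, $Y_v$ equals $\beta(\pi')Y_o$ plus a linear combination of side parents and fresh noise. Hence $\mathbb E_{\mu^1}Y_oY_v=\beta(\pi')$.
- All one-variable marginals of $\nu^2$ are those of $P$. By (1) and Lemma A.1(c), the laws $\nu^2\kappa$ are tight, $\mu^2_{ov}=\mu^1_{ov}$, and all other pairs are independent standard normal under $\mu^2$.
- By (1), $\mu^3=\mu^2L^\pi$. Under $\mu^2$, the side parents of $\pi$ are uncorrelated with $Y_v$. Hence $\mathbb E_{\mu^3}Y_uY_v=\beta(\pi)\beta(\pi')\ne0$.

On the other hand, the right-hand side of (5) tends to zero. By (1) and Lemma A.1(c), this gives $\mu^3_{uv}=Q_u\otimes Q_v$, so $\mathbb E_{\mu^3}Y_uY_v=0$. This contradiction completes the proof. ∎
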